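# Positional Encoding and Persistent Homology on Graphs: Exact Limits of Triangle Counting

Claude

*Autonomous unpublished manuscript*

## Abstract

Positional encoding (PE) and persistent homology (PH) are added to graph neural networks largely so that they can see cycles. PiPE (Verma et al., 2025) interleaves the two. We determine how accurately networks of this kind, at any fixed depth, can count triangles in connected unattributed graphs whose maximum degree is at most $\kappa>1$ times the minimum degree. With a fixed number of Laplacian eigenpairs, no finite approximation ratio is possible. With random-walk PE, the best worst-case ratio is exactly $(\kappa^3+2)/(3\kappa)$. Adding distance PE, pooled over all vertices, improves it to exactly $(\kappa^3+3\kappa)/(3\kappa^2+1)$. Both optima are attained by one layer without PH. The lower bounds allow walks of all lengths, learned filtrations, and persistence ties broken by storage order. For closed walks of any odd length, we find the random-walk ratio exactly and, for $\kappa\ge4$, the distance ratio within a factor $1+4/\kappa$. The hard graphs are built from secret-sharing schemes.

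| Encodings given to the network | Best ratio for triangles | Closed walks of odd length $\ell$ |
|---|---|---|
| Laplacian (Theorem 3.1) | $\infty$ | $\infty$ |
| Random walk (Theorem 3.2) | $\dfrac{\kappa^3+2}{3\kappa}$ | $\max_j\dfrac{j\kappa^\ell+\ell-j}{\ell\kappa^j}$ |
| Random walk and distance (Theorem 3.3) | $\dfrac{\kappa^3+3\kappa}{3\kappa^2+1}$ | $\sim\kappa^{\ell-2}/\binom\ell2$ as $\kappa\to\infty$ |

**Figure 1. Overview of the results.** Each entry holds with or without PH. The last two rows are unchanged if Laplacian PE is added.

## 1 Introduction

Short cycles, from triangles in social networks to rings in molecules, are among the basic features of relational data. Message-passing graph neural networks (GNNs) cannot count them (Chen et al., 2020).

Two remedies are in wide use. Positional encodings describe a vertex through Laplacian eigenvectors or random-walk probabilities (Dwivedi & Bresson, 2020; Li et al., 2020; Dwivedi et al., 2022). Persistent homology tracks components and cycles along a learned filtration (Horn et al., 2022; Immonen et al., 2023).

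Verma et al. (2025) combine the remedies in PiPE, which recomputes persistence from the evolving positional features at every layer. They exhibit graphs that the combination separates and its ingredients do not. Their one negative result for PiPE is a pair of ten-vertex graphs, examined for walks of length four. Such examples do not say how large the errors of a network must be, or whether more layers, filtrations and walk steps would remove them.

In this work we answer these questions for triangles and longer odd closed walks. The obstacle is degree normalization. A random walk weights each cycle by the reciprocals of its degrees, so many cycles through high-degree vertices can resemble a few cycles through low-degree ones. A network knows the degrees and can filter by them, so one might expect it to undo the weighting. We compute how much of it can be undone.

Our contributions are the following.

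1. (**Limits**) We find the optimal worst-case ratios for triangle counting in terms of the degree ratio $\kappa$, and extend them to odd closed walks (Figure 1).
2. (**Estimators**) We attain the triangle optima with explicit one-layer networks. For this task, depth and persistence therefore give no worst-case gain.
3. (**Construction**) We turn any linear secret-sharing scheme into two connected graphs whose cycles encode the sharings of two different secrets, and on which a given network returns the same output.

## 2 Background

**Notation.** Graphs are finite, simple and unattributed. We write $A$ for the adjacency matrix, $D$ for the diagonal matrix of degrees $d_v$, $P=D^{-1}A$ for the random-walk matrix, and $\Delta=I-D^{-1/2}AD^{-1/2}$ for the normalized Laplacian. Multisets are written $\{\!\{\cdot\}\!\}$. The class $\mathcal G_\kappa$ consists of the connected graphs, on at least two vertices, whose maximum degree is at most $\kappa$ times their minimum degree.

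Let $W_\ell(G)=\operatorname{tr}A^\ell$ be the number of closed walks of length $\ell$. Then $W_3$ is six times the number of triangles. If $\ell$ is odd and $G$ has no shorter odd cycle, $W_\ell$ is $2\ell$ times the number of $\ell$-cycles.

### 2.1 Graph positional encoding

We consider the three base encodings of Verma et al. (2025).

- **Laplacian PE (Lap).** Vertex $v$ receives its entries in the $k$ lowest eigenvectors of $\Delta$, together with the eigenvalues. The number $k$ is arbitrary but fixed for each network. Every orthonormal choice of these eigenvectors is *admissible*.
- **Random-walk PE (RW).** Vertex $v$ receives $(P^t_{vv})_{t\ge1}$.
- **Distance PE (Dist).** Vertex $v$ receives $\sum_{s\in V}f\big((P^t_{vs})_{t\ge1}\big)$ for an arbitrary function $f$. The target set is all of $V$, so no anchors are marked.

Our lower bounds allow the whole infinite sequences. Our upper bounds use only $t\le\ell$.

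### 2.2 Persistent homology on graphs

A graph is stored with an order on its vertices and an order on its edges. Given vertex states $x_v$, a *filtration* assigns a value $f(x_v)$ to each vertex and a value $g(\{\!\{x_u,x_v\}\!\})$ to each edge, in any linearly ordered sets. Vertices and edges are each sorted by value, with ties broken by storage order. Earlier vertices are called *older*.

Starting from isolated vertices, we insert the edges in sorted order. Each edge either *merges* two components or *closes a cycle*. A vertex dies when it first becomes connected to an older vertex. Its tuple $r_v$ consists of its own value and the value of the edge that kills it, or $\infty$ if it never dies. The tuple $r_e$ of an edge records its value and whether it closes a cycle. The multisets of vertex tuples and edge tuples give the persistence diagrams in dimensions 0 and 1.

A *network* initializes the states with its encodings and applies a fixed number $L$ of layers. Each layer computes the tuples of any number of filtrations and sets

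$$x_v\leftarrow \mathrm{Upd}\Big(x_v,\ r_v,\ \{\!\{(x_u,r_{uv}):u\in\mathcal N(v)\}\!\},\ \{\!\{x_u:u\in V\}\!\}\Big).$$

The output is a function of the multiset of final states. All functions are arbitrary and may change between layers. With the stated tie convention, this model contains LSPE (Dwivedi et al., 2022) and PiPE with vertex-color or RePHINE descriptors. Each of their layers takes a bounded number of ours.

### 2.3 Approximation ratios

For a set $\mathcal E$ of encodings, let $R_{\mathcal E}(\ell,\kappa)$ be the infimum of all $R$ for which some network $\mathsf N$ using $\mathcal E$ satisfies

$$W_\ell(G)\le \mathsf N(G)\le R\cdot W_\ell(G)$$

for every $G\in\mathcal G_\kappa$, every storage order and every admissible choice of eigenvectors. If there is no such $R$, the ratio is $\infty$.

## 3 Limits of PE and PH

From now on, $\ell\ge3$ is odd and $\kappa>1$ is real. Proofs are in Appendix B. We begin with Laplacian PE, which gives no multiplicative guarantee even on nearly regular graphs.

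**Theorem 3.1.** $R_{\rm Lap}(\ell,\kappa)=\infty$.

Return probabilities do give a guarantee, and we determine it for all parameters.

**Theorem 3.2.** We have

$$R_{\rm RW}(\ell,\kappa)=R_{\rm RW+Lap}(\ell,\kappa)=\rho_1(\ell,\kappa):=\max_{j\in\{0,\dots,\ell\}}\frac{j\kappa^\ell+\ell-j}{\ell\kappa^j}.$$

For triangles this equals $(\kappa^3+2)/(3\kappa)$.

Distance PE saves one power of $\kappa$. Define

$$\rho_2(\ell,\kappa):=\frac{\kappa^\ell+\ell(\ell-2)\kappa}{\binom\ell2\kappa^2+\binom{\ell-1}2}.$$

**Theorem 3.3.** Let $\mathcal E$ be RW+Dist or RW+Dist+Lap.

- S1. For every $\kappa>1$, $R_{\mathcal E}(3,\kappa)=\rho_2(3,\kappa)=(\kappa^3+3\kappa)/(3\kappa^2+1)$.
- S2. If $\kappa\ge4$, then $\rho_2(\ell,\kappa)/(1+4/\kappa)\le R_{\mathcal E}(\ell,\kappa)\le\rho_2(\ell,\kappa)$.
- S3. If $\kappa\ge4$ and $\ell-1$ is a power of two, then $R_{\mathcal E}(\ell,\kappa)=\rho_2(\ell,\kappa)$.

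The two triangle ratios are $5/3$ and $14/13$ at $\kappa=2$. At $\kappa=10$ they are $33.4$ and about $3.42$.

Our hard graphs have no odd cycle shorter than $\ell$. All three theorems therefore also hold for counting $\ell$-cycles among graphs with that property.

### 3.1 Estimators that attain the limits

**Proposition 3.4.** Let $G\in\mathcal G_\kappa$ have minimum degree $\delta$.

- S1. $W_\ell(G)\le\sum_v d_v^\ell P^\ell_{vv}\le\rho_1(\ell,\kappa)\,W_\ell(G)$.
- S2. Put
$$S_0=\sum_vP^\ell_{vv},\qquad S_1=\ell\sum_vd_vP^\ell_{vv},\qquad S_2=\frac\ell2\sum_vd_v^2\sum_s\sum_{t=1}^{\ell-1}P^t_{vs}P^{\ell-t}_{vs}.$$
If $\ell=3$ or $\kappa\ge4$, there are $\alpha_0,\alpha_1,\alpha_2$, depending only on $\ell$ and $\kappa$, such that
$$W_\ell(G)\le\sum_{m=0}^2\alpha_m\delta^{\ell-m}S_m\le\rho_2(\ell,\kappa)\,W_\ell(G).$$

One message-passing layer supplies the degrees, and the sum over $s$ in $S_2$ is a distance PE. The readout needs only sums and, for $\delta$, a minimum.

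## 4 Hiding cycles from walks and persistence

Roughly, a return probability can inspect the degree at one position of a cycle, and a distance PE can inspect two. This suggests arranging the degrees along each cycle so that no one or two positions reveal anything.

**Schemes.** A *scheme* consists of finite abelian groups $Y$ and $\Gamma$, homomorphisms $h_i:Y\to\Gamma$ for $i\in\mathbb Z_\ell$, an element $\tau\in\Gamma$, and a nonempty set $B\subseteq Y$ of *heavy* symbols. For $y\in Y^\ell$ and $\sigma\in\Gamma$, put

$$h(y)=\sum_ih_i(y_i),\qquad Z(\sigma)=\sum_{y:\,h(y)=\sigma}\kappa^{|\{i:\,y_i\in B\}|}.$$

The scheme is *$p$-private* if, for any $p$ coordinates, some $w$ with $h(w)=\tau$ vanishes on them. In that case $p$ shares cannot distinguish the secret $0$ from the secret $\tau$.

Fix a scheme, a rational $\kappa=a/b$ with integers $a>b\ge1$, an integer $N>2\ell$, and a set $J\subseteq\mathbb Z_N$.

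**The skeleton.** The graph $X_J$ has vertices $(i,u,s,y)\in\mathbb Z_\ell\times\mathbb Z_N\times\Gamma\times Y$. We call $i$ the *level*, $u$ the *position* and $y$ the *symbol*. We join $(i,u,s,y)$ to $(i+1,u',s',y')$ by

- a *code edge* if $u'=u$ and $s'=s+h_i(y)-\tau\cdot\mathbf 1[i=0,\ u\in J]$;
- a *screening edge* if $u'-u\in\{1,2\}$.

Code edges create the cycles. Screening edges create no $\ell$-cycles. They keep the sublevel graphs connected, so that PH cannot read the secret from the number of components.

**The core.** Let $n(y)=a$ for heavy $y$ and $n(y)=b$ otherwise. Replace each skeleton vertex with symbol $y$ by copies numbered $1,\dots,n(y)$. Two copies are adjacent when their originals are. The resulting *core* is regular of degree $d_0=(4|\Gamma|+2)\sum_yn(y)$.

**The padding.** Choose an integer $c>k$ such that $cb$ exceeds both $2d_0$ and the number of core vertices. For each level, add

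- $cb-d_0$ *hubs* adjacent to all core vertices of that level;
- $c(a-b)$ hubs adjacent to its heavy core vertices.

Then attach new copies of $K_{cb,cb}$ to every hub, each by a single edge, until the hub has degree $cb$. We call these copies *blocks*.

A core vertex with symbol $y$ now has degree $c\,n(y)$. Its degree is proportional to its number of copies, and the two factors cancel whenever a walk passes through.

Let $G$ be the graph obtained from $X_\emptyset$ and $H$ the graph obtained from $X_J$. They have the same vertex set. A *class* is either a single padding vertex or the set of core vertices with a given level, symbol and copy number. We write the vertices of a core class $T$ as $(T,u,s)$. A vertex labeling of $G$ and $H$ is *uniform* if it is constant on classes and the same in both graphs.

### 4.1 Analysis

**Lemma 4.1.** The graphs $G$ and $H$ lie in $\mathcal G_\kappa$ and have no odd cycle shorter than $\ell$. Moreover,

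$$\frac{W_\ell(H)}{W_\ell(G)}=1-\frac{|J|}N+\frac{|J|}N\cdot\frac{Z(\tau)}{Z(0)}.$$

The encodings do not register this difference.

**Lemma 4.2.**

- S1. $G$ and $H$ have the same admissible Laplacian PEs, and each is constant on classes.
- S2. If the scheme is 1-private, the random-walk PE is uniform.
- S3. If the scheme is 2-private, then for each class $T$ the labeling $v\mapsto\{\!\{(P^t_{vv'})_{t\ge0}:v'\in T\}\!\}$ is uniform. In particular, every distance PE is uniform.

Persistence needs more care. Breaking ties singles out particular vertices, and message passing can count triangles through a vertex that has been singled out. We confine this effect to a short window of positions on which $G$ and $H$ agree.

**Lemma 4.3.** Let $N>\max(2\ell,16L+4)$ and $J=\{8L+2,\dots,N-8L-2\}$. There are storage orders for $G$ and $H$ under which every $L$-layer network with uniform initial states gives the same output on both.

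Together, the lemmas reduce the lower bounds to the choice of a scheme.

**Proposition 4.4.** For every scheme and every real $\kappa>1$, we have $R_{\mathcal E}(\ell,\kappa)\ge Z(0)/Z(\tau)$ in each of these cases:

- $\mathcal E=$ Lap;
- $\mathcal E=$ RW+Lap, and the scheme is 1-private;
- $\mathcal E=$ RW+Dist+Lap, and the scheme is 2-private.

Call a network *diagram-only* if its updates receive the whole diagrams in place of the individual tuples $r_v$ and $r_{uv}$. Such a network does not depend on a tie convention, and one pair of graphs serves for all depths.

**Proposition 4.5.** Let $J=\mathbb Z_N$, so that $W_\ell(H)/W_\ell(G)=Z(\tau)/Z(0)$. No diagram-only network with uniform initial states separates $G$ from $H$, at any depth. For a 2-private scheme, this remains true if every update also receives $\{\!\{(x_{v'},(P^t_{vv'})_{t\ge0}):v'\in V\}\!\}$.

## 5 Conclusion and Limitations

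We have found the best worst-case ratios with which PE and PH can count triangles, and shown that one layer without persistence attains them. The results concern the degree ratio $\kappa$. Our hard graphs have large degrees, so better guarantees may hold for molecules. The bounds do not cover marked anchors, a number of eigenvectors that grows with the graph, or averaging over random storage orders. We do not treat even $\ell$. With distance PE, the exact ratio for $\ell\ge5$ remains open outside the cases of Theorem 3.3 (S3).

## A Related works

**Graph positional encodings.** The closest earlier work is Bao et al. (2025). They express random-walk PE as cycle homomorphism counts weighted by reciprocal degrees, which is the identity behind our estimators. Zhang et al. (2024) place spectral invariant GNNs strictly below 3-WL. Gai et al. (2025) characterize what these GNNs count exactly when built on the adjacency matrix, where normalization does not arise. Bechler-Speicher et al. (2026) show that truncated Laplacian eigenpairs can miss triangles, a precursor of Theorem 3.1, and Flora et al. (2026) also study truncation. We know of no earlier optimal approximation ratios for cycle counts from these encodings, even without PH.

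**Persistent homology on graphs.** Horn et al. (2022) attach persistence tuples to vertices and edges inside a GNN. Immonen et al. (2023) characterize the graphs that color filtrations separate, and note that injective vertex filtrations can break invariance. Ballester & Rieck (2024) compare PH with the Weisfeiler–Leman hierarchy.

**Sources of the techniques.** The code edges form a syndrome trellis (Wolf, 1978), closed into a cycle and twisted in the manner of Cai et al. (1992). Butler (2015) used twin vertices and scaling to build graphs with equal normalized spectra. Our private schemes are variants of Shamir's (1979). The match between indistinguishable distributions and polynomial approximation follows the duality in Bogdanov et al. (2016). The constant $\rho_1$ is a finite form of Specht's (1960) reverse AM–GM ratio.

## B Proofs

### B.1 Proof of Proposition 3.4

For a closed walk $\gamma$ of length $\ell$, let $d_0,\dots,d_{\ell-1}$ denote, in this proof, the degrees along it. The walk contributes $1/\prod_id_i$ to $P^\ell_{vv}$ at its starting vertex $v$. The set of closed walks is invariant under cyclic shifts.

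**S1.** Averaging over cyclic shifts gives

$$\sum_vd_v^\ell P^\ell_{vv}=\sum_\gamma\frac{\frac1\ell\sum_id_i^\ell}{\prod_id_i}.$$

Each summand is at least 1 by the AM–GM inequality. It is also a convex function of $(\log d_i)_i$, being a sum of exponentials of linear forms. Its maximum over $[\delta,\kappa\delta]^\ell$ is therefore attained at a corner. At a corner with $j$ large coordinates, it equals $(j\kappa^\ell+\ell-j)/(\ell\kappa^j)$.

**S2.** Put $R=\rho_2(\ell,\kappa)$. The numerator of $R$ minus its denominator is $\sum_{m\ge3}\binom\ell m(\kappa-1)^m$, so $R>1$.

Let $p$ be the polynomial of degree at most two with $p(0)=R$, $p(1)=\kappa$ and $p(2)=R\kappa^2$. Lagrange interpolation gives

$$p(\ell)=\tbinom{\ell-1}2p(0)-\ell(\ell-2)p(1)+\tbinom\ell2p(2)=\kappa^\ell.$$

We claim that

$$\kappa^j\le p(j)\le R\kappa^j\qquad(j=0,\dots,\ell).\tag{1}$$

The function $\varphi(x)=p(x)\kappa^{-x}$ takes the values $R,1,R,1$ at $0,1,2,\ell$. This proves (1) for $\ell=3$.

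If $\kappa\ge4$, then $p(3)=R(3\kappa^2+1)-3\kappa<R\kappa^3$. So $\varphi'$ is negative somewhere in $(0,1)$, positive somewhere in $(1,2)$, and negative somewhere in $(2,3)$. Since $\kappa^x\varphi'(x)$ is a polynomial of degree at most two, $\varphi$ decreases on $[3,\infty)$. Hence $1=\varphi(\ell)\le\varphi(j)\le\varphi(3)<R$ for $3\le j\le\ell$, which proves (1).

Now fix $\gamma$ and put $z_i=d_i/\delta\in[1,\kappa]$. Let $M$ be a sum of independent Bernoulli variables with means $(z_i-1)/(\kappa-1)$. Then $\mathbb E\,\kappa^M=\prod_iz_i$. Also, $\mathbb E\binom Mm$ is the elementary symmetric polynomial $e_m$ of the means. It follows that

$$\mathbb E\,p(M)=\sum_{m=0}^2\alpha_me_m(z),$$

where the $\alpha_m$ depend only on $\ell$ and $\kappa$. Taking expectations in (1) and dividing by $\prod_i z_i$ gives

$$1\le\sum_{m=0}^2\alpha_m\delta^{\ell-m}\frac{e_m(d)}{\prod_id_i}\le R.$$

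It remains to sum over $\gamma$ and check that $\sum_\gamma e_m(d)/\prod_id_i=S_m$. For $m=0,1$ this is immediate from cyclic symmetry. For $m=2$, cyclic symmetry gives

$$\frac\ell2\sum_{t=1}^{\ell-1}\sum_{v,s}d_vd_sP^t_{vs}P^{\ell-t}_{sv}.$$

This equals $S_2$ because $d_sP^{\ell-t}_{sv}=d_vP^{\ell-t}_{vs}$. ∎

### B.2 Proof of Lemma 4.1

We first record two properties of the classes, all of which are independent sets.

**(P1)** *The number of neighbors of a vertex in a given class is uniform.* Between core classes on consecutive levels, the code edges form a perfect matching and each vertex has $2|\Gamma|$ screening edges. Each padding vertex is adjacent to a union of classes, the same in both graphs.

**(P2)** *If two classes are joined by an edge, the edges between them form a connected graph on their union.* If one class is a padding vertex, this graph is a star. Otherwise, let $T'$ be one level above $T$. For all $s,s'$, the vertices $(T,u,s)$ and $(T,u+1,s')$ share the neighbor $(T',u+2,0)$, and every vertex of $T'$ has a neighbor in $T$.

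By (P2) the core is connected, and hence so are $G$ and $H$. All degrees lie in $\{cb,cb+1,ca\}$, so both graphs are in $\mathcal G_\kappa$.

Map each core vertex to its level. Map a hub of level $i$ to $i+1$. Map the two sides of each of its blocks to $i$ and $i+1$, with the attached side going to $i$. This is a homomorphism to the $\ell$-cycle, so there is no shorter odd cycle.

Along a closed walk of length $\ell$, the image moves by $\ell$ steps of $\pm1$ whose sum is divisible by $\ell$. As $\ell$ is odd, all steps have the same sign. The neighbors of a padding vertex all have the same image, so the walk stays in the core.

Read in the direction of increasing level, the walk raises the position by 0, 1 or 2 at each step. The total is at most $2\ell<N$, so it must be zero, and only code edges are used. A walk along code edges at position $u$ with symbols $y\in Y^\ell$ closes exactly when $h(y)=\tau\cdot\mathbf 1[u\in J]$.

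For each such $u$ and $y$, there are $|\Gamma|$ choices of $s$ at level 0, $\prod_in(y_i)$ choices of copies, and $2\ell$ choices of starting level and direction. Therefore

$$W_\ell(G)=2\ell|\Gamma|b^\ell\,NZ(0),\qquad W_\ell(H)=2\ell|\Gamma|b^\ell\big((N-|J|)Z(0)+|J|Z(\tau)\big).\qquad∎$$

### B.3 Proof of Lemma 4.2

Let $U$ be the space of vectors that are constant on classes. Its orthogonal complement $U^\perp$ consists of the vectors that sum to zero on every class. These vanish on the padding.

Let $A_0$ be the adjacency matrix of the core, extended by zeros, and put $P_0=D^{-1}A_0$. By (P1), each of the symmetric matrices $A$, $A_0$ and $D$ preserves $U$ and acts on it identically in $G$ and $H$. Each therefore also preserves $U^\perp$. Hubs are adjacent to whole classes, so $P=P_0$ on $U^\perp$.

**S1.** The matrix $P_0$ is nonnegative, with row sums at most $d_0/(cb)<1/2$. On $U^\perp$, the Laplacian $\Delta$ is similar to $I-P_0$, so its eigenvalues there exceed $1/2$. Every eigenspace with eigenvalue below $1/2$ thus lies in $U$ and is the same for $G$ and $H$.

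For a block $K$, the vector $\phi=D^{1/2}\mathbf 1_K$ satisfies $\phi^\top\Delta\phi=1$ and $\|\phi\|^2=2(cb)^2+1$. Distinct blocks are disjoint and nonadjacent, so the Rayleigh quotient is below $1/2$ on the span of these vectors. There are at least $c>k$ hubs, and each has a block. By the min–max principle, at least $k+1$ eigenvalues are below $1/2$. This proves S1, whether or not the trivial eigenvector is counted.

**A formula for walks.** Let $t\ge1$. The matrix $P^t-P_0^t$ vanishes on $U^\perp$, and it maps $U$ to $U$ in the same way for both graphs. Its $(v,v')$ entry therefore depends only on the classes of $v$ and $v'$, and is the same in $G$ and $H$.

The entry $(P_0^t)_{vv'}$ is zero if either vertex is in the padding. Otherwise, let $v$ and $v'$ be copies of skeleton vertices $\xi$ and $\xi'$, and let $y$ be the symbol of $\xi$. An interior vertex of a skeleton walk with symbol $y''$ has $n(y'')$ copies, each of degree $c\,n(y'')$. These factors cancel, and so

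$$(P_0^t)_{vv'}=\frac{\#\{\text{skeleton walks of length }t\text{ from }\xi\text{ to }\xi'\}}{c^t\,n(y)}.\tag{2}$$

**An isomorphism of skeletons.** Suppose $h(w)=\tau$. The equations

$$g_{i+1}=g_i-h_i(w_i)+\tau\cdot\mathbf 1[i=0]\qquad(i\in\mathbb Z_\ell)$$

have a solution in $\Gamma$, because their increments sum to zero. Define $\psi$ to be the identity at positions outside $J$, and put

$$\psi(i,u,s,y)=(i,u,s+g_i,y-w_i)\qquad(u\in J).$$

This bijection preserves screening edges, which depend only on levels and positions. By the equations for the $g_i$, it maps the code edges of $X_J$ onto those of $X_\emptyset$. Thus $\psi:X_J\to X_\emptyset$ is an isomorphism. It preserves the symbols on every level where $w$ vanishes.

Translations of $(u,s)$ are automorphisms of $X_\emptyset$. Hence, if $w_i=0$ and $\xi$ is a vertex of either skeleton with level $i$ and symbol $y$, there is an isomorphism onto $X_\emptyset$ that sends $\xi$ to $(i,0,0,y)$, preserves all levels, and preserves symbols wherever $w$ vanishes.

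**S2.** Let $v$ be a core vertex on level $i$. By 1-privacy, choose $w$ with $w_i=0$. The closed-walk counts at $\xi$ then equal those at $(i,0,0,y)$ in $X_\emptyset$. By (2), $(P_0^t)_{vv}$ is uniform, and hence so is $P^t_{vv}$.

**S3.** If $v$ or $T$ is in the padding, the term $P_0^t$ contributes nothing and the claim follows. Otherwise, let $v$ have level $i$, and let $T$ have level $i'$ and symbol $y'$. The vertices of $T$ correspond bijectively to the skeleton vertices with level $i'$ and symbol $y'$.

By 2-privacy, choose $w$ with $w_i=w_{i'}=0$. The isomorphism preserves this set of skeleton vertices and sends $\xi$ to $(i,0,0,y)$. It preserves the walk counts in (2) for all $t$ at once. It also preserves the condition $\xi'=\xi$, which together with the classes determines the entry for $t=0$. So the multiset depends only on $T$ and the class of $v$, and is the same in both graphs. ∎

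### B.4 Proof of Lemma 4.3

Identify positions with $0,\dots,N-1$.

**The storage orders.** The *type* of an edge is the pair of classes of its ends. A core edge from $(T,u,s)$ to a vertex $(T',u',s')$ one level higher has *position* $u$. Its *kind* is

- 1 if $(u',s')=(u+1,s)$;
- 2 if $(u',s')=(u+2,s)$;
- 3 otherwise. In particular, code edges have kind 3.

An edge from a hub to the core has kind 1 and the position of its core end. Each edge within the padding is alone in its type.

Store vertices by class and then by position. Store edges by type, then by kind, then by position. Break remaining ties by fixed orders on vertices and vertex pairs, the same for $G$ and $H$.

**The invariant.** A core vertex is *$q$-deep* if its position lies in $[q,N-q]$. An edge is $q$-deep if it has a core end and all its core ends are $q$-deep. The states are *$q$-flat* if they agree in $G$ and $H$, and the state of a $q$-deep vertex depends only on its class.

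The initial states are 2-flat. We show that, for $2\le q\le8L-6$, one layer turns $q$-flat states into $(q+8)$-flat states. The final states then agree in $G$ and $H$, which proves the lemma.

**One filtration.** Fix a filtration and either graph. All $q$-deep edges of one type have the same value. They are therefore inserted type by type, in an order common to both graphs, and within a type by kind and then by position. Other edges may be interleaved, but they touch no $(q+2)$-deep vertex.

The *body* of a core class is its set of $(q+2)$-deep vertices. The body of a hub is the hub itself. We use the following fact.

$(*)$ *Once the $q$-deep edges of a type $\{T,T'\}$ are inserted, the body of $T$ lies in one component.*

This is clear if either class is a hub. Otherwise, body vertices of $T$ at positions $u$ and $u+1$ have a common $q$-deep neighbor in $T'$. It lies at position $u+2$ if $T'$ is the higher class, and at position $u-1$ if $T'$ is the lower one.

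Consider the moment just before the $q$-deep edges of type $\{T,T'\}$ are inserted. Call a class *active* if it is a hub or belongs to an earlier type. The body of an active class lies in one component. The body of an inactive class consists of isolated vertices. Let $e$ be a $(q+6)$-deep edge of this type.

1. *Both classes are active.* An edge of kind 1 at position $q+2$ precedes $e$ and joins the two bodies. So $e$ closes a cycle.

2. *Exactly one class, say $T$, is inactive.* If $e$ has kind 1, its end in $T$ is still isolated, so $e$ merges. Otherwise that end has already been attached to the body of $T'$ by its edge of kind 1, so $e$ closes a cycle.

3. *Both classes are inactive.* Let $T'$ be the higher one.
   - If $e$ has kind 1, its ends are isolated, so it merges.
   - Suppose $e$ has kind 2 and joins $(T,u,s)$ to $(T',u+2,s)$. The component of the latter vertex consists of itself and $(T,u+1,s)$, because the edge of kind 2 at position $u+1$ comes later. So $e$ merges.
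   - Suppose $e$ has kind 3. For each $s$, the edges of kinds 1 and 2 already form a path through all body vertices of $T$ and $T'$ with coordinate $s$. The edges from $(T,q+2,0)$ to the vertices $(T',q+3,s)$ precede $e$ and join these paths. So $e$ closes a cycle.

Thus the tuple of a $(q+6)$-deep edge depends only on its type and kind, in the same way for both graphs. Such an edge never merges if it has kind 3.

Next, a $(q+6)$-deep vertex of class $T$ is isolated until the first type containing $T$ begins. By $(*)$, when that type ends the vertex is connected to $(T,q+2,0)$, which has the same value and is stored earlier. It therefore dies at the value of that type. Its tuple depends only on $T$.

Finally, an edge that belongs to just one of $G$ and $H$ is a code edge with position in $J$. It is $(q+8)$-deep and has kind 3, so it never merges. Deleting all such edges leaves the components unchanged at every step, and makes the two ordered graphs identical. Hence every vertex and every common edge receives the same tuple in $G$ and $H$.

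**The update.** The conclusions above hold for every filtration of the layer. All edges at a $(q+8)$-deep vertex are $(q+6)$-deep, and their number of each type and kind is uniform. So all arguments of its update depend only on its class, and agree in both graphs.

Every other vertex has the same incident edges in $G$ and $H$, because $J\subseteq[q+8,N-q-8]$. Its update also receives the same arguments in both graphs. The new states are therefore $(q+8)$-flat. ∎

### B.5 Proof of Proposition 4.4

First let $\kappa$ be rational. Suppose a network with $L$ layers and $k$ eigenpairs achieves ratio $R$. Build $G$ and $H$ with $N$ and $J$ as in Lemma 4.3, and choose the same admissible eigenvectors for both.

By Lemma 4.2 the initial states are uniform. By Lemma 4.3 the outputs agree under suitable storage orders. Hence $W_\ell(G)\le R\,W_\ell(H)$. Since $N-|J|=16L+3$, letting $N\to\infty$ in Lemma 4.1 gives $Z(0)\le R\,Z(\tau)$.

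For real $\kappa$, apply this argument to rationals $\kappa'$ increasing to $\kappa$. We have $\mathcal G_{\kappa'}\subseteq\mathcal G_\kappa$, and $Z$ is continuous in $\kappa$. ∎

### B.6 Proof of Theorems 3.1–3.3

The upper bounds follow from Proposition 3.4. Adding an encoding cannot increase a ratio, so for each lower bound it suffices to treat the largest set of encodings. We apply Proposition 4.4 to three schemes.

**Theorem 3.1.** Take $Y=B=\{0\}$, $\Gamma=\mathbb Z_2$ and $\tau=1$. Then $Z(0)>0=Z(\tau)$.

For the other two theorems we specify a subgroup $C\le Y^\ell$ and a coset $\tau$ of $C$. We take $\Gamma=Y^\ell/C$ and let $h$ be the quotient map.

**Theorem 3.2.** Let $Y=\mathbb Z_\ell$, let $C$ consist of the constant words, and let $\tau=(0,1,\dots,\ell-1)+C$. Each coordinate vanishes in some word of $\tau$, so the scheme is 1-private.

Let $B$ have $j\ge1$ elements. Then $Z(0)=j\kappa^\ell+\ell-j$. Each of the $\ell$ words of $\tau$ uses every symbol once, so $Z(\tau)=\ell\kappa^j$. Maximizing over $j$ gives $\rho_1$, since the terms $j=0$ and $j=\ell$ are equal.

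For $\ell=3$, the term $j=1$ exceeds the term $j=2$ by $(\kappa-1)^3(\kappa+1)/(3\kappa^2)$, and both are at least 1. This gives the formula for triangles.

**Theorem 3.3.** Let $Q$ be the least power of two with $Q\ge\ell-1$, and let $Y=\mathbb F_Q$. Index the coordinates by any $\ell$ elements of $\mathbb F_Q\cup\{\infty\}$. For $\alpha,\beta\in\mathbb F_Q$:

- the corresponding word of $C$ has entry $\beta x+\alpha$ at $x\in\mathbb F_Q$ and entry $\beta$ at $\infty$;
- the corresponding word of $\tau$ has entry $x^2+\beta x+\alpha$ at $x\in\mathbb F_Q$ and entry $\beta$ at $\infty$.

Let $B=\{0\}$. In either family, the entries at any two coordinates form a bijective function of $(\alpha,\beta)$. So each coordinate vanishes in exactly $Q$ words, and each pair of coordinates vanishes in exactly one. In particular, the scheme is 2-private.

In $C$, only the zero word has two or more zeros. Hence

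$$Z(0)\ge\kappa^\ell+\ell(Q-1)\kappa\ge\kappa^\ell+\ell(\ell-2)\kappa.$$

No word of $\tau$ has three zeros. Indeed, a monic quadratic has at most two roots, and when $\beta=0$ it has only one, since the characteristic is two. Put $\varepsilon=Q+1-\ell$. Then $\binom\ell2$ words have two zeros and $\ell\varepsilon$ words have exactly one, so

$$Z(\tau)=\tbinom\ell2\kappa^2+\ell\varepsilon\kappa+Q^2-\tbinom\ell2-\ell\varepsilon.$$

If $\ell-1$ is a power of two, then $\varepsilon=0$ and $Z(\tau)=\binom\ell2\kappa^2+\binom{\ell-1}2$. Thus $Z(0)/Z(\tau)\ge\rho_2$, which proves S1 and S3.

In general, $Q<2(\ell-1)$ and $\varepsilon<\ell-1$. For $\kappa\ge4$ this gives

$$Z(\tau)\le\tbinom\ell2(\kappa^2+2\kappa+8)\le\tbinom\ell2\kappa^2\,(1+4/\kappa).$$

Hence $Z(0)/Z(\tau)\ge\rho_2/(1+4/\kappa)$, which proves S2. ∎

### B.7 Proof of Proposition 4.5

We show by induction that the states remain uniform. If they are uniform, the value of an edge depends only on the classes of its ends. By (P2), at each threshold every component is an isolated vertex or a union of classes, and the components are the same vertex sets in $G$ and $H$. By (P1), the numbers of inserted edges agree too.

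These data determine the diagrams. The number of living vertices with a given value is the number of components having that minimum value. The number of edges that have closed a cycle is the number of inserted edges, minus $|V|$, plus the number of components.

So the diagrams agree. The neighborhood aggregate is uniform by (P1). For a 2-private scheme, the additional aggregate is uniform by Lemma 4.2 (S3). The next states are therefore uniform, and the outputs coincide. ∎
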